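# Test Error Estimation after Model Selection: Bias of Any Order with Exponentially Many Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The smallest of $m$ validation errors computed on $n$ points underestimates the test error of the selected model. Guan (2018) reduced this bias to $o(n^{-1/2})$ when $m$ is fixed and the good models are separated from the bad ones. We show that for the 0-1 loss, or any bounded integer loss, the bias can be reduced to $O((\log m/n)^k)$ for any prescribed $k$. The bound is uniform over distributions and needs no separation or condition on the dependence between models. For the 0-1 loss, a VC dimension can replace $\log m$.

The estimate requires no refitting and has mean absolute error $O(\sqrt{\log m/n})$. We obtain bias of the same order for Guan's randomized criterion with real-valued losses. We also show that the permitted growth of $m$ is nearly optimal.

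## 1 Introduction

A common way to tune a learning method is to fit many versions of it, score them on one validation set, and keep the version with the best score. That score is optimistic, because the winner was chosen partly for its luck.

Suppose, for example, that ten thousand configurations are compared on two thousand points. Many of them will make almost the same predictions, and many will have test errors about one standard error apart. A useful guarantee for a bias correction should therefore allow numerous, strongly dependent and nearly tied models.

Varma and Simon (2006) address the bias by nested cross-validation, and Tibshirani and Tibshirani (2009) by contrasting folds. Guan (2018, Theorems 3.4 and 3.5) proves that two corrections without refitting have bias $o(n^{-1/2})$, one for the minimum validation error and one for a randomized criterion. Both theorems keep $m$ fixed. The first also assumes that each model's gap to the best test error is either $o(n^{-1/2})$ or of larger order than $n^{-1/2}\log n$, which excludes gaps of one standard error.

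Later randomization methods treat normal or asymptotically normal statistics (Oliveira et al. 2024; Liu et al. 2024). Huang (2026) removes the leading $n^{-2/3}$ bias term for linear classifiers of fixed dimension under smoothness conditions. Shah and Li (2026) show that the performance of a rule which selects with all $n$ observations has no exactly unbiased distribution-free estimate. Leaving one observation out is unbiased only for the rule that uses $n-1$.

In this paper we extrapolate from several slightly smaller validation sizes. Extrapolation in the sample size is the idea behind the higher-order jackknife (Schucany et al. 1971), whose usual analysis needs a smooth statistic. The selected index is discontinuous in the data. Our main result is that, for integer losses, its expected test error nevertheless has very small high-order differences along a suitable arithmetic progression of sample sizes. We know of no earlier correction with bias of arbitrary order for exponentially many models.

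Section 2 describes the procedures, Section 3 states the bias bounds and their limits, and Section 4 discusses what remains open. The proofs are in Appendix A.

## 2 Test error estimation by extrapolation

We condition on the training data, so that the $m\ge2$ models are fixed. Let $X_{ij}$ be the loss of model $j$ at validation point $i$. The rows $X_1,\dots,X_n\in\mathbb R^m$ are i.i.d. Write
$$\mu_j=EX_{1j},\qquad Q_j=\frac1n\sum_{i=1}^nX_{ij}$$
for the test error and the validation error of model $j$. If a criterion selects the random index $J$, its test error is $E\mu_J$.

### 2.1 Estimation with $\mathcal R$

The criterion $\mathcal R$ minimizes $Q_j$, with ties going to the smallest index. Its test error is $\mathrm{Err}(\mathcal R)$.

---

**Test error estimation with $\mathcal R$**

1. Input the error matrix, a step $q\ge1$ and an order $r\ge1$, with $n\ge2rq$.
2. For $h=q,2q,\dots,rq$, cut the first $h\lfloor n/h\rfloor$ rows into folds of $h$ rows. For each fold $U$, let $J_{-U}$ be the smallest index minimizing $\sum_{i\notin U}X_{ij}$. Let $\mathrm{CV}_h$ be the average of $X_{i,J_{-U}}$ over all folds $U$ and all $i\in U$.
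3. Output
$$\widehat Q(\mathcal R)=\sum_{l=1}^r(-1)^{l-1}\binom rl\mathrm{CV}_{lq}.$$

---

The procedure takes $O(rnm)$ operations.

### 2.2 Estimation with $\widetilde{\mathcal R}$

Guan's randomized criterion minimizes the coordinates of $Q+\epsilon/\sqrt n+\sqrt{\alpha/n}\,z$, where $\epsilon\sim N(0,\sigma_0^2I)$ and $z\sim N(0,\hat\Sigma+\sigma_0^2I)$. We take $\alpha,\sigma_0>0$ to be nonrandom and $\hat\Sigma$ to be the sample covariance of the rows.

Draw independent standard normal $g_1,\dots,g_n$ and an independent $\xi\sim N(0,n(1+\alpha)\sigma_0^2I)$. Put $W_i=1+\sqrt\alpha(g_i-\bar g)$. Given the data, $(\sum_iW_iX_i+\xi)/n$ has the same Gaussian law as the randomized errors.

We define $\widehat Q(\widetilde{\mathcal R})$ by the procedure above, with $q=1$ and with $J_{-U}$ minimizing $\sum_{i\notin U}W_iX_{ij}+\xi_j$.

## 3 Bias analysis

We measure the size of the selection problem by
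$$\omega=E\max_j|Q_j-\mu_j|+n^{-1/2}.$$
This bounds the bias of the uncorrected validation error. For losses in $[0,B]$, Hoeffding's inequality gives $\omega\le C_B\sqrt{\log m/n}$. For the 0-1 loss, $\omega\le C\sqrt{v/n}$ if the error sets of the models have VC dimension at most $v$, with $v\ge1$ (Vershynin 2018, Theorem 8.3.23).

### 3.1 Selection with $\mathcal R$

**Theorem 3.1.** *Fix integers $B,t\ge1$ and a number $0<A<t+1$. Let $q$ be the least common multiple of $1,2,\dots,t!B^{t-1}$. There are $r$ and $C$, depending only on $B,t,A$, such that for every $n\ge2rq$, every $m$ and every distribution of the rows on $\{0,\dots,B\}^m$,*
$$\big|E\widehat Q(\mathcal R)-\mathrm{Err}(\mathcal R)\big|\le C\omega^A,\qquad E\big|\widehat Q(\mathcal R)-\mathrm{Err}(\mathcal R)\big|\le C\omega .$$

**Remark 3.2.** Since $t$ is arbitrary, the bias can be made $O((\log m/n)^k)$ for any $k$. In particular it can be made $O(n^{-k})$ uniformly over $m\le\exp(n^{1-\delta})$, for any fixed $\delta>0$.

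For the 0-1 loss the bound $O((v/n)^k)$ does not involve $m$, so the tuning grid may be arbitrarily fine. For this loss the step $q=2$ already gives bias $O((v/n)^{3/2-\delta})$.

The proof lets the weights of a small number of rows vary in $[0,1]$. With high probability, at most $t$ models are ever tied for the minimum, however large $m$ is. The selection event is then a signed sum of events involving at most $t$ models each. These are events for a lattice walk of bounded dimension, and the step $q$ cancels every possible period of that walk.

For real-valued losses, the same estimate needs no separation either.

**Theorem 3.3.** *Fix any $q$ and $r$.*

*(a) Let $m$ be fixed and let the distribution vary with $n$. Suppose the losses have uniformly bounded variances and $\sqrt n(Q-\mu)$ is asymptotically centered normal, possibly degenerate. Then the bias of $\widehat Q(\mathcal R)$ is $o(n^{-1/2})$.*

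*(b) For losses in $[0,1]$ and any $m$, the absolute bias is at most $C_{q,r}(\log m/n)^{3/4}$.*

Part (a) is the setting of Guan's Theorem 3.4 with the separation assumption removed.

### 3.2 Selection with $\widetilde{\mathcal R}$

**Theorem 3.4.** *Suppose $M=E\max_j|X_{1j}|<\infty$. For every $r$,*
$$\big|E\widehat Q(\widetilde{\mathcal R})-\mathrm{Err}(\widetilde{\mathcal R})\big|\le C_rM\left(\frac{M\sqrt{\log m}}{\sigma_0\sqrt n}\right)^r .$$

### 3.3 Limits of bias correction

**Theorem 3.5.** *(a) Let $n+1=gk$ with integers $g\ge1$ and $k\ge2$. There is a family of $m\le g(2k^2)^{k-1}$ classifiers, whose error sets have VC dimension at most $k-1$, with the following property. Under the 0-1 loss, every estimate of $\mathrm{Err}(\mathcal R)$ has worst-case absolute bias at least $(22\sqrt k)^{-g}$, and at least $1/8$ if $g=1$.*

*(b) For $m=2$, $n\ge4$ and losses in $[0,1]$, every linear combination of $\mathrm{CV}_1,\dots,\mathrm{CV}_{n-1}$ has worst-case absolute bias at least $c/n$, where $c>0$ is an absolute constant.*

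By (a), no estimate has uniformly vanishing bias when $v=n$ or when $\log m$ is a large enough multiple of $n\log n$. The exponent $1-\delta$ in Remark 3.2 therefore cannot be replaced by a number above one. By (b), the integer assumption in Theorem 3.1 cannot simply be dropped for estimates of our form.

## 4 Discussion

For classification, the bias left after correction can be made smaller than any power of $\log m/n$, using only the error matrix.

The result has limitations. The step $q$ and the constants grow very quickly with $t$, and we have not optimized them. We control the mean absolute error, and the mean squared error may be larger than that of Guan's corrections. Shah and Li (2026) find such a cost already for leave-one-out. We also do not treat error matrices from cross-validation with refitting, whose rows are dependent.

We leave open whether a different estimate attains bias $O((\log m/n)^k)$ for $\mathcal R$ under all bounded real-valued losses.

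## Appendix A. Proofs

We extend the rows to an infinite i.i.d. sequence. Let $\bar X^{(s)}$ be the mean of the first $s$ rows, and let $J_s$ be the smallest index minimizing it. Put $e_s=E\mu_{J_s}$ and $\mu_*=\min_j\mu_j$. A fold is independent of the index selected without it, so $E\,\mathrm{CV}_h=e_{n-h}$ and
$$\mathrm{Err}(\mathcal R)-E\widehat Q(\mathcal R)=\sum_{l=0}^r(-1)^l\binom rle_{n-lq}.\tag{1}$$

Suppose the losses lie in $[0,B]$. With independent random signs $\zeta_i$, let $R_s=E\max_j|\sum_{i\le s}\zeta_iX_{ij}|$. This is nondecreasing and subadditive in $s$. The symmetrization inequalities give $R_n\le2nE\max_j|Q_j-\mu_j|+B\sqrt n$, and hence, for $n/2\le s\le2n$,
$$R_s\le Cn\omega,\qquad E\max_j|\bar X^{(s)}_j-\mu_j|\le C\omega,\qquad 0\le e_s-\mu_*\le C\omega.\tag{2}$$
Put $\gamma_s=X_{s+1,J_s}-X_{s+1,J_{s+1}}\ge0$. Since $J_{s+1}$ is symmetric in the first $s+1$ rows, for $n/2\le s\le n$ we have
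$$E\gamma_s=e_s-E\min_j\bar X_j^{(s+1)}\le C\omega.\tag{3}$$

### A.1 Lemmas for Theorem 3.1

The losses now lie in $\{0,\dots,B\}$, and constants may depend on $B,t,A,r$. Put
$$\varepsilon=\omega+\sqrt{\log n/n}.$$
Since $n^{-1/2}\le\omega\le B+1$, we have $\varepsilon\le C_\delta\,\omega^{1-\delta}$ for every $\delta\in(0,1)$. The estimate is bounded by $2^rB$, so we may assume that $\varepsilon$ is below any given constant. In particular $n$ is large.

For a set $\sigma$ of at most $t+1$ models, the *pattern* of a row is its restriction to $\sigma$. Let $p_\sigma(T)$ be the probability of pattern $T$. The *discrepancy* of a collection of rows is the largest absolute difference between the frequency of $T$ and $p_\sigma(T)$, over all such $\sigma$ and $T$.

**Lemma A.1.** *There is $C_0\ge2$ such that, for $n/2\le s\le2n$, the discrepancy of $s$ independent rows exceeds $C_0\varepsilon$ with probability at most $\varepsilon^{t+1}$.*

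*Proof.* The indicator of pattern $T$ is $(1-\sum_{j\in\sigma}|X_{ij}-T_j|)_+$. Composing a class with a 1-Lipschitz function that vanishes at zero at most doubles an expected supremum such as $R_s$ (Ledoux and Talagrand 1991, Theorem 4.12). Apply this to the inner and then the outer function, after subtracting their values at zero. The analogue of $R_s$ for patterns is then at most $C(R_s+\sqrt s)$.

By (2) and symmetrization, the expected discrepancy is at most $C\omega$. By the bounded differences inequality, the discrepancy exceeds its mean by $C\sqrt{\log n/n}$ with probability at most $n^{-t-1}\le\varepsilon^{t+1}$. ∎

Call a collection of at least $n/2$ rows *typical* if its discrepancy is at most $2C_0\varepsilon$. Its column means $\bar X_j$ are then within $C\varepsilon$ of the $\mu_j$. Consequently, if the sum of column $j$ exceeds the smallest column sum by $O(\sqrt n)$, then
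$$|\mu_j-\mu_*|+|\bar X_j-\mu_*|\le C\varepsilon.\tag{4}$$

Take $s$ *base rows*, with column sums $S_j$, and $K$ *free rows* $Y_1,\dots,Y_K$, all independent copies of $X_1$. Fix $0<\theta_1<\dots<\theta_m<1$ such that $1,\theta_1,\dots,\theta_m$ are linearly independent over $\mathbb Q$. For $w\in[0,1]^K$ define
$$\ell_j(w)=\theta_j+S_j+\sum_{i=1}^Kw_iY_{ij},\qquad \sigma(w)=\operatorname*{argmin}_j\ell_j(w),\qquad I(w)=\{i:0<w_i<1\}.$$
For $w\in\{0,1\}^K$ the $\ell_j(w)$ are distinct. Their minimizer $J(w)$ is the index that $\mathcal R$ selects from the base rows and the free rows of weight one. For a nonempty set $\tau$ of models, let $F_\tau$ be the convex polytope $\{w:\tau\subseteq\sigma(w)\}$.

For every $w$,
$$\text{the vectors }(Y_{ij})_{i\in I(w)},\ j\in\sigma(w),\text{ are affinely independent.}\tag{5}$$
Otherwise there would be an affine dependence with integer coefficients $c_j$. Then $\sum_jc_j\ell_j(w)=0$ would make $\sum_jc_j\theta_j$ an integer.

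Thus $|\sigma(w)|\le|I(w)|+1$. When equality holds, we call $w$ a *node* of *order* $|I(w)|$.

The next lemma bounds the number of nodes. Order one is essentially (3), and resembles the sensitivity bound of Kane (2014) for intersections of halfspaces. For higher orders we use a discrete form of the classical fact that a Hessian determinant is a divergence.

**Lemma A.2.** *Let $N_d(s)$ be the number of nodes of order $d$ when there are $s$ base rows and $K=d$ free rows. For $0\le d\le t$ and $n/2\le s\le2n-d$,*
$$N_d(s)\le C,\qquad EN_d(s)\le C\varepsilon^d.$$

*Proof.* We use induction on $d$, starting from $N_0(s)=1$. Put $a_j=(Y_{ij}-\mu_*)_{i\le d}\in\mathbb R^d$ and $\Delta_\tau=\operatorname{conv}\{a_j:j\in\tau\}$.

Let $|\tau|=d$ and $F_\tau\ne\emptyset$. By (5), $F_\tau$ lies on a line orthogonal to the $(d-1)$-simplex $\Delta_\tau$. Also by (5), a point $w\in F_\tau$ is of one of three kinds:

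- It is interior to the cube and $\sigma(w)=\tau$. Then $F_\tau$ extends in both directions from $w$.
- It is a node of order $d$. The line crosses the constraint given by the extra model transversally, so $F_\tau$ extends in exactly one direction.
- It is a node of order $d-1$, on a facet of the cube. The line crosses that facet transversally, so again $F_\tau$ extends in exactly one direction.

Hence $F_\tau$ is a segment of positive length. Each node of order $d$ is an endpoint of $d+1$ such segments, and each node of order $d-1$ is an endpoint of one.

At an endpoint of $F_\tau$, let $u$ be the unit vector pointing into the segment. Assign to this endpoint the *flux* $\operatorname{vol}_{d-1}(\Delta_\tau)\langle a_j,u\rangle$, which is the same for all $j\in\tau$. Here $\operatorname{vol}_0=1$. The two fluxes of a segment cancel, so all the fluxes sum to zero.

At a node $w$ of order $d$, the $d+1$ vectors $u$ are the inner normals to the facets of $\Delta_{\sigma(w)}$. By the divergence theorem, their fluxes sum to $-d\operatorname{vol}_d(\Delta_{\sigma(w)})$.

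Now consider a node of order $d-1$ on the facet $w_i=x\in\{0,1\}$. There $u_i$ has sign $(-1)^x$. Let $\Delta'$ be the projection of $\Delta_\tau$ that deletes coordinate $i$. Its volume is $|u_i|\operatorname{vol}_{d-1}(\Delta_\tau)$. Let $\beta_j$ be the barycentric coordinates of the origin with respect to $\Delta'$.

The point $\sum_j\beta_ja_j$ lies both on the $i$th axis and in the affine hull of $\Delta_\tau$. So the flux equals
$$(-1)^x\sum_{j\in\tau}c_j(Y_{ij}-\mu_*),\qquad c_j=\beta_j\operatorname{vol}_{d-1}(\Delta').$$
Each $c_j$ is the signed volume of a simplex with bounded vertices, so $|c_j|\le C$. It depends only on $\tau$ and the free rows other than $Y_i$.

Summing the fluxes gives
$$d\sum_{w\text{ of order }d}\operatorname{vol}_d(\Delta_{\sigma(w)})=\sum_{i=1}^d\sum_{x=0}^1(-1)^x\sum_{\substack{w\text{ of order }d-1\\ w_i=x}}\ \sum_{j\in\sigma(w)}c_j(Y_{ij}-\mu_*).\tag{6}$$
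Each simplex on the left is a translate of a nondegenerate lattice simplex, so its volume is at least $1/d!$. By induction, $N_d(s)\le C$.

Take expectations in (6).

- For $x=0$, the nodes and their coefficients are independent of $Y_i$. We may replace $Y_{ij}$ by $\mu_j$.
- For $x=1$, they are symmetric functions of the $s+1$ rows consisting of $Y_i$ and the base rows. We may replace $Y_{ij}$ by the mean of column $j$ over those rows.

If the $s$ or $s+1$ rows concerned are typical, (4) shows that the replacement is within $C\varepsilon$ of $\mu_*$. With Lemma A.1 this yields
$$EN_d(s)\le C\varepsilon\,\big[EN_{d-1}(s)+EN_{d-1}(s+1)\big]+C\varepsilon^{t+1}.\qquad∎$$

We next allow many free rows. Summing Lemma A.2 over all faces of the cube would lose a factor $2^K$. We avoid this by counting each $F_\tau$ at its lowest point. Let
$$\mathcal N=\{\tau\ne\emptyset:F_\tau\ne\emptyset\}.$$
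Let $\eta>0$ be a constant depending only on $B$ and $t$, to be chosen in Lemma A.5. Call $\tau$ *balanced* if $|\sum_{i\le K}(Y_{ij}-Y_{ij'})|\le\eta K$ for all $j,j'\in\tau$.

**Lemma A.3.** *Let $n/2\le s\le n$ and $t\le K\le1/\varepsilon$. Let $\mathcal T$ be the event that the base rows have discrepancy at most $C_0\varepsilon$. There is an event $\mathcal G\subseteq\mathcal T$ on which every $\tau\in\mathcal N$ is balanced and has at most $t$ elements, and*
$$P(\mathcal T\setminus\mathcal G)\le CK^{t+1}\varepsilon^t+CKe^{-cK},\qquad E\big[|\mathcal N|\,1_{\mathcal G}\big]\le CK.$$

*Proof.* Fix $z\in\mathbb R^K$ with rationally independent coordinates. Let $w$ be a node, with $I=I(w)$ and $\sigma=\sigma(w)$. By (5), the map
$$u\longmapsto\Big(\sum_{i\in I}u_iY_{ij}\Big)_{j\in\sigma}\tag{7}$$
is a bijection from $\mathbb R^I$ to $\mathbb R^\sigma$ modulo constant vectors.

For each $i\notin I$ there is therefore a unique direction $u^i$, equal to one at $i$ and zero outside $I\cup\{i\}$, that keeps the models of $\sigma$ tied. It is rational and nonzero, so $\langle z,u^i\rangle\ne0$. Call $w$ *critical* if
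$$w_i=1\{\langle z,u^i\rangle<0\}\quad\text{for all }i\notin I.\tag{8}$$
The right side of (8) depends only on $I$ and the patterns of the free rows on $\sigma$.

*Step 1: every $\tau\in\mathcal N$ is contained in $\sigma(w)$ for some critical node $w$.*

Let $w$ be an extreme point of $F_\tau$ minimizing $\langle z,\cdot\rangle$. Any small move within the cube that keeps $\sigma(w)$ tied stays in $F_\tau$. If $|\sigma(w)|\le|I(w)|$, such moves exist in two opposite directions, which contradicts extremality. So $w$ is a node. The direction $u^i$ is allowed when $w_i=0$, and $-u^i$ is allowed when $w_i=1$. Minimality gives (8).

*Step 2: if some $\tau\in\mathcal N$ has more than $t$ elements, there is a critical node of order exactly $t$.*

Among the sets in $\mathcal N$ of size $t+1$, choose one with the smallest value of $\min_{F_\tau}\langle z,\cdot\rangle$. Let $w$ be the critical node from Step 1. Its order is at least $t$.

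Suppose the order exceeds $t$. For $j\in\sigma(w)$, let $y^j$ be the preimage under (7) of the $j$th unit vector. These directions are rational, nonzero and sum to zero. Hence $\langle z,y^j\rangle<0$ for some $j$. A small move along $y^j$ removes only $j$ from the set of minimizers, leaving at least $t+1$ of them. This contradicts the choice of $w$.

*Step 3: counting critical nodes.*

Fix $I$ with $|I|=d\le t$, and fix $0\le k\le K-d$. Let $x$ be a 0-1 vector on the coordinates outside $I$, with $k$ ones. Let $\mathcal D_x$ consist of the rows $(Y_i)_{i\in I}$ together with the unordered collection formed by the base rows and the $k$ free rows with $x_i=1$.

Consider the nodes with $I(w)=I$ and $w=x$ outside $I$. The list of their pairs $(w_I,\sigma(w))$ is a function of $\mathcal D_x$. Neither this function nor the law of $\mathcal D_x$ depends on $x$. The expected length of the list is $EN_d(s+k)\le C\varepsilon^d$.

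Since $K\le\sqrt n$, the unordered collection is typical on $\mathcal T$. So it suffices to count critical nodes for which this collection is typical. Condition on such a $\mathcal D_x$, and take a listed node with set $\sigma$.

The free rows with $x_i=1$ are drawn without replacement from the collection. Those with $x_i=0$ are fresh independent rows. The probability that the free rows outside $I$ have a given sequence of patterns $(T_i)_{i\notin I}$ is therefore at most
$$\prod_{i\notin I}\big(p_\sigma(T_i)+C_1\varepsilon\big)\le C\prod_{i\notin I}\tilde p(T_i).\tag{9}$$
Here $\tilde p$ is the probability distribution proportional to $p_\sigma+C_1\varepsilon$, and we used $K\varepsilon\le1$.

The bound (9) does not depend on $x$. By (8), each sequence of patterns makes the node critical for at most one $x$. Summing over $x$ and over sequences thus gives at most $C\,EN_d(s+k)$. Summing over $I$ and $k$,
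$$E\big[\#\{\text{critical nodes of order }d\}\,1_{\mathcal T}\big]\le CK^{d+1}\varepsilon^d.\tag{10}$$

For $j,j'\in\sigma$, the difference between coordinates $j$ and $j'$ of a pattern has mean $O(\varepsilon)$ under $\tilde p$, by (4). The rows in $I$ contribute at most $tB$ to the sum that defines balance. By Hoeffding's inequality, the sequences that make $\sigma$ unbalanced have total weight at most $Ce^{-cK}$ in (9). So (10) holds with an extra factor $e^{-cK}$ for critical nodes with $\sigma(w)$ unbalanced.

Let $\mathcal G$ be the part of $\mathcal T$ on which there is no critical node of order $t$ and no unbalanced critical node of smaller order. By Steps 1 and 2, on $\mathcal G$ every set in $\mathcal N$ is balanced and has at most $t$ elements. Moreover, $|\mathcal N|$ is at most $2^t$ times the number of critical nodes of order below $t$. Both bounds now follow from (10) and $K\varepsilon\le1$. ∎

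The next identity is an instance of the abstract tube formulas of Naiman and Wynn (1992, 1997). We include a proof.

**Lemma A.4.** *For $w\in\{0,1\}^K$ and every $j$,*
$$1\{J(w)=j\}=\sum_{\tau\in\mathcal N,\ \tau\ni j}(-1)^{|\tau|-1}\prod_{l\in\tau\setminus\{j\}}1\{\ell_l(w)<\ell_j(w)\}.$$

*Proof.* If $F_{\{j\}}$ is empty, both sides vanish. If $J(w)=j$, only $\tau=\{j\}$ contributes.

Otherwise let $D=\{l:\ell_l(w)<\ell_j(w)\}\ne\emptyset$ and $H=\bigcup_{l\in D}F_{\{j,l\}}$. By inclusion-exclusion for the Euler characteristic $\chi$, the right side equals $1-\chi(H)$.

Move each $y\in F_{\{j\}}$ straight towards $w$ until $\ell_l-\ell_j$ first vanishes for some $l\in D$. The constraints with $l\notin D$ hold along the way. The stopping point lies in $H$, depends continuously on $y$, and equals $y$ if $y\in H$. So $H$ is a deformation retract of the convex set $F_{\{j\}}$, and $\chi(H)=1$. ∎

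Now take $K=b^2$ with $b\ge\max(rq,6)$. Let $\mathsf U_k$ be the uniform distribution on the vectors in $\{0,1\}^K$ with $k$ ones, and put
$$\rho=\sum_{l=0}^r(-1)^l\binom rl\mathsf U_{b+(r-l)q}.$$

**Lemma A.5.** *There is $\eta>0$, depending only on $B$ and $t$, with the following property. Let $d\le t-1$, and let $V_1,\dots,V_K\in\{-B,\dots,B\}^d$ satisfy $\|\sum_iV_i\|_\infty\le\eta K$. Then for every $\Gamma\subseteq\mathbb Z^d$,*
$$\Big|\rho\Big\{w:\sum_iw_iV_i\in\Gamma\Big\}\Big|\le Cb^{t-r/2}.$$

*Proof.* The case $d=0$ holds because $\rho$ has total mass zero. Let $d\ge1$, and let $\mathcal A$ be the set of values with frequency at least $\eta$ among the $V_i$.

For small $\eta$, the average of the $V_i$ lying in $\mathcal A$ has norm at most $C_{B,t}\,\eta$. There are only finitely many possible sets $\mathcal A$. So we can choose $\eta$ small enough to force $0\in\operatorname{conv}\mathcal A$.

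By Carathéodory's theorem, $0$ is a convex combination of at most $t$ affinely independent points of $\mathcal A$. The coefficients solve a nonsingular square integer system with one row of ones and other entries bounded by $B$. Its determinant is at most $t!B^{t-1}$ in absolute value, so it divides $q$. Hence some $q$ elements of $\mathcal A$, with repetition, sum to zero.

Fix a frequency $\lambda\in\mathbb R^d$ and put $Z_i=\exp(\mathrm i\langle\lambda,V_i\rangle)$. Let $Z,Z'$ be independent uniform draws from the $Z_i$. Put $y=1-|EZ|^2$, so that $E|Z-Z'|^2=2y$. Let $\Pi,\Pi'$ be independent products of $q$ independent draws. The previous paragraph shows that $P(\Pi'=1)\ge\eta^q$. Therefore
$$\eta^qE|\Pi-1|\le E|\Pi-\Pi'|\le q\sqrt{2y},\qquad E\Big|\frac{Z+Z'}2\Big|\le\sqrt{1-y/2}\le e^{-y/4}.\tag{11}$$

Let $\nu$ be the image of $\rho$ under $w\mapsto\sum_iw_iV_i$. Draw $2b+rq$ indices without replacement, arranged in pairs $(i_k,i_k')$, $k\le b$, and blocks $U_1,\dots,U_r$ of size $q$. One random member of each pair, together with $r-l$ specified blocks, forms a uniform subset of size $b+(r-l)q$. Expanding the products therefore shows that
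$$\hat\nu(\lambda)=E\Bigg[\prod_{k=1}^b\frac{Z_{i_k}+Z_{i'_k}}2\ \prod_{l=1}^r\Big(\prod_{i\in U_l}Z_i-1\Big)\Bigg].$$

The law of these indices has density at most $(1-3/b)^{-3b}\le C$ with respect to sampling with replacement. Taking absolute values and using (11),
$$|\hat\nu(\lambda)|\le Ce^{-by/4}y^{r/2}\le Cb^{-r/2}.$$
By Fourier inversion, every atom of $\nu$ satisfies the same bound. There are at most $Cb^t$ atoms. ∎

### A.2 Proof of Theorem 3.1

Choose $0<\kappa\le1/4$ with $(t+1)(1-2\kappa)>A$, and an integer $r\ge2t+4+2t/\kappa$. Take
$$b=\lceil\varepsilon^{-\kappa}\rceil,\qquad K=b^2,\qquad s=n-b-rq.$$
For small $\varepsilon$ the conditions of the lemmas hold. The measure $\rho$ has mass zero, so (1) equals $EL$, where
$$L=\sum_j(\mu_j-\mu_*)\,\rho\{w:J(w)=j\}.$$
We bound $L$ on three events.

- Outside $\mathcal T$ we use $|L|\le2^rB$.
- On $\mathcal T$, (4) applies to every selected index, so $|L|\le C\varepsilon\sum_j|\rho\{J=j\}|$. On $\mathcal T\setminus\mathcal G$ we bound this by $C\varepsilon$.
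- On $\mathcal G$ we expand $\rho\{J=j\}$ by Lemma A.4. The term for $(\tau,j)$ depends on $w$ only through $\sum_iw_iV_i$, where $V_i=(Y_{il}-Y_{ij})_{l\in\tau\setminus\{j\}}$. Since $\tau$ is balanced and $|\tau|\le t$, Lemma A.5 applies. Thus $|L|\le C\varepsilon|\mathcal N|b^{t-r/2}$.

By Lemmas A.1 and A.3,
$$|EL|\le C\varepsilon^{t+1}+C\varepsilon\big(K^{t+1}\varepsilon^t+Ke^{-cK}+b^{t+2-r/2}\big)\le C\varepsilon^{(t+1)(1-2\kappa)}.$$
This is at most $C\omega^A$, because $\varepsilon\le C_\delta\,\omega^{1-\delta}$ for arbitrarily small $\delta$.

For the second bound, $J_{s+1}\ne J_s$ implies $\gamma_s\ge1$, since the losses are integers and ties follow a fixed order. By (3), deleting $h\le rq$ rows changes the selected index with probability at most $C\omega$. Hence
$$E|\mathrm{CV}_h-Q_{J_n}|\le C\omega+Bh/n.$$
By (2), $E|Q_{J_n}-e_n|\le C\omega$. The weights in $\widehat Q(\mathcal R)$ are bounded and sum to one, which gives the claim. ∎

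### A.3 Proof of Theorem 3.3

By (1), it suffices to bound $|e_n-e_{n-h}|$ for $h\le rq$.

(a) For a pair $j<j'$, put $\delta=\mu_j-\mu_{j'}$ and $D_s=\sum_{i\le s}(X_{ij}-X_{ij'})$. Then
$$|e_n-e_{n-h}|\le\sum_{j<j'}|\delta|\,P(D_nD_{n-h}\le0).$$
Fix a pair, and pass to a subsequence on which $\sqrt n\,\delta$ converges in $[-\infty,\infty]$.

- If the limit is zero, the term is $o(n^{-1/2})$.
- If it is infinite, Chebyshev's inequality bounds the term by $C/(n|\delta|)=o(n^{-1/2})$.
- Otherwise $D_n/\sqrt n$ is asymptotically normal with nonzero mean, so its limit has no atom at zero. Also $(D_n-D_{n-h})/\sqrt n\to0$ in probability. The probability therefore tends to zero, and the term is again $o(n^{-1/2})$.

(b) We first show that the selected loss function is stable in $L^1$. Qualitative results of this kind are due to Caponnetto and Rakhlin (2006).

Put $\lambda=\sqrt{\log m/n}$, which we may assume is at most one. Let $n/2\le s<n$, $J=J_s$, $J'=J_{s+1}$ and $S=s\bar X^{(s)}$. Then $0\le S_{J'}-S_J\le\gamma_s$.

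Let $X'$ be a fresh row, and let $J''$ be the index selected from $S+X'$. Since $S_{J''}\ge S_J$, we have $X'_{J''}-X'_{J'}\le S_{J'}-S_{J''}\le\gamma_s$. Therefore
$$X'_J-X'_{J'}\le(X'_J-X'_{J''})+\gamma_s .$$
Both terms on the right have the law of $\gamma_s$. By (3), the positive part of the left side has mean at most $C\lambda$. By (2), the left side has mean $O(\lambda)$. Hence $E\,d(J,J')\le C\lambda$, where $d(j,j')=E|X_{1j}-X_{1j'}|$.

Bernstein's inequality and a union bound over pairs show that
$$\max_{j,j'}\frac{|\bar X^{(s)}_j-\bar X^{(s)}_{j'}-\mu_j+\mu_{j'}|}{\sqrt{d(j,j')}+\lambda}$$
exceeds $C\lambda(1+x)$ with probability at most $2e^{-x}$. Its $L^2$ norm is therefore at most $C\lambda$. Since $|\bar X^{(s)}_J-\bar X^{(s)}_{J'}|\le1/s$, the Cauchy–Schwarz inequality gives
$$|e_{s+1}-e_s|\le1/s+C\lambda(\sqrt\lambda+\lambda)\le C\lambda^{3/2}.\qquad∎$$

### A.4 Proof of Theorem 3.4

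Let $G\sim N(0,I_m)$, and let $\pi_j(x)$ be the probability that $j$ minimizes $x+G$. We use the following bound, which is of the type proved by Bentkus (1990):
$$\sum_j\sum_{l_1,\dots,l_r}|\partial_{l_1}\cdots\partial_{l_r}\pi_j(x)|\le C_r(\log m)^{r/2}.\tag{12}$$

To prove it, let $k_l$ be the multiplicity of $l$ among $l_1,\dots,l_r$, and let $H_k$ be the Hermite polynomials. The derivative equals
$$E\Big[\prod_lH_{k_l}(G_l)\prod_{l\ne j}1\{x_l+G_l>x_j+G_j\}\Big].$$
Condition on $G_j$. Since $EH_k(G_l)=0$ for $k\ge1$, reversing the inequality for each $l\ne j$ with $k_l\ge1$ changes at most the sign.

After the reversal, the event requires $j,l_1,\dots,l_r$ all to be among the $r+1$ smallest coordinates of $x+G$. For each $G$, at most $(r+1)^{r+1}$ tuples qualify. The sum is thus at most $C_rE(1+\|G\|_\infty)^r$, which proves (12).

Put $f(x)=\sum_j\mu_j\pi_j(x/\lambda)$ with $\lambda=\sigma_0\sqrt{n(1+\alpha)}$. The weights $W_i$ are exchangeable and independent of the rows. So, up to sign, the bias equals
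$$E\sum_{U\subseteq\{1,\dots,r\}}(-1)^{|U|}f\Big(\sum_{i\notin U}W_iX_i\Big).$$
The sum is the mixed difference of $f$ in the directions $W_1X_1,\dots,W_rX_r$. By (12) and $|\mu_j|\le M$, its absolute value is at most
$$C_rM(\log m)^{r/2}\lambda^{-r}\prod_{i\le r}|W_i|\,\|X_i\|_\infty .$$
The product has expectation at most $M^rE|W_1|^r\le C_rM^r(1+\alpha)^{r/2}$. ∎

### A.5 Proof of Theorem 3.5

(a) The construction uses the polynomial secret sharing of Shamir (1979). Take a prime $p\in[k^2,2k^2]$. The covariate $(a,u)$ is uniform on $\{1,\dots,g\}\times\mathbb F_p$, and its label is $\psi_a(u)\in\mathbb F_p$. We call $a$ the block.

The models are the pairs $(a,f)$, where $f$ is a polynomial of degree at most $k-2$, ordered by block. Model $(a,f)$ predicts $f(u)$ in block $a$ and a symbol outside $\mathbb F_p$ elsewhere. Two distinct models are both correct on at most $k-2$ labelled points, so the VC dimension is at most $k-1$.

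For $x\in\{0,1\}^g$, define a prior under which the $\psi_a$ are independent. If $x_a=0$, then $\psi_a$ is a uniform polynomial of degree at most $k-2$. If $x_a=1$, it is a uniform function. In both cases its values at any $k-1$ distinct points are independent and uniform.

Consider the alternating sum $\sum_x(-1)^{|x|}E_x$ over these priors. Conditionally on the covariates, it vanishes on any function of the data unless every block contains at least $k$ distinct points. In particular it vanishes on every estimate based on $n=gk-1$ points.

The quantity $1-\mathrm{Err}(\mathcal R)$ is the probability that the selected model is correct at an additional test point. Only configurations of the $n+1$ covariates with exactly $k$ distinct points per block contribute to its alternating sum. These configurations have probability at least $2^{-g}\Lambda$, where
$$\Lambda=\frac{(gk)!}{(k!)^gg^{gk}}\ge(e\sqrt k)^{-g}.$$

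Call a block consistent if its $k$ labels fit a polynomial of degree at most $k-2$. This has probability $1$ when $x_a=0$ and $1/p$ when $x_a=1$.

Every block has a model with at least $k-1$ correct validation predictions. So the selected model is correct at the test point exactly when that point is in block 1, block 1 is consistent, and no other block is consistent. The alternating sum of the target thus has absolute value at least
$$g^{-1}(1-1/p)^g2^{-g}\Lambda\ge4^{-g}\Lambda.$$
One of the $2^g$ priors has average bias at least $8^{-g}\Lambda$ in absolute value. This gives both claims.

(b) Let a row equal $(0,1)$ with probability $2/n$ and $(u,0)$ otherwise, with $u$ near $u_0=1/(n-1)$. For $s\le n-1$, model 1 is selected exactly when at least one row equals $(0,1)$. Hence $e_1,\dots,e_{n-1}$ are continuous in $u$ at $u_0$.

For $s=n$, the selection on samples with exactly one such row changes as $u$ crosses $u_0$. These samples have probability $2(1-2/n)^{n-1}$, which is bounded below by a positive constant. At $u_0$ we have $\mu_2-\mu_1\ge1/n$. So $e_n$ jumps by at least a constant multiple of $1/n$, while the expectation of the estimate is continuous. ∎
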